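# Counting and Implicitly Listing the Cycles of a Digraph in Randomized Time Õ(n + α + c)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a digraph have n nodes, α arcs and c elementary cycles, and let N = n + α + c. We give a randomized algorithm which finds all the cycles, in compressed form, in time N(log N)^{O(1)} with high probability. Its output is always correct. The best published bound known to us, even for counting the cycles, is the O((n + α)(c + 1)) of Johnson's 1975 algorithm. We also show that a bound like ours for shortest elementary paths, with negative cycles allowed, would give nearly linear time triangle detection.

# PART I: BASIC IDEAS AND OVERVIEW

## 1. Introduction

Many network problems are easy without cycles, and it is natural to ask what each cycle costs. Johnson's thesis [Joh73, Section 9.2] introduces *restricted cyclic* networks, which have at most k cycles in each strong component. For nonnegative weights it solves their single source problem in linear time, with a constant that grows with k. Johnson later showed how to list all c cycles of any digraph in time O((n + α)(c + 1)) [Joh75].

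In both results the number of cycles multiplies the size of the network. We show that, for finding the cycles, the product can be replaced by the sum, up to logarithmic factors. This can be much less than the time needed to write the cycles down, since their total length can be of order (n + α + c)². The algorithm must therefore produce a cycle, and rule out the unusable arcs leaving it, without walking along it.

### 1.1 Summary of Main Results

Throughout, N = n + α + c and λ = log N, and Õ(f) means f·λ^{O(1)}.

1. A randomized algorithm produces a straight-line grammar with one designated word for each cycle (Theorem 10.1). It is always correct, and takes time Õ(N) with probability at least 1 − 1/N.

2. In the same bound one can count the cycles of each length, or find a lightest cycle under arbitrary real weights. Whether c ≤ k can be decided, with one-sided error, in time nearly linear in n + α + k (Section 10).

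3. Two structural results underlie the algorithm. They are proved for out-degree at most two, to which the general case reduces. Every strongly connected induced subgraph has a balanced separator of O(λ²) nodes (Section 4). The average cycle has only λ^{O(1)} disjoint stretches which can be bypassed (Section 6).

4. An Õ(N) algorithm for shortest elementary *paths* under arbitrary weights would detect triangles in nearly linear time (Section 11).

The hidden power of λ is large, and λ involves log c. We improve on Johnson's bound when c ≤ 2^{n^ε} for a small constant ε > 0, and claim no improvement when c is exponential in n. Our space bound is Õ(N), where his is O(n + α). We give no bound on the delay between outputs.

### 1.2 Organization

Sections 2 and 3 contain definitions and history. Part II proves the structural results. Part III gives the data structures, the algorithm and its analysis, and then the result on paths. Part IV lists the references.

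## 2. Preliminaries

### 2.1 Digraphs, Words, and Cycles

The digraph D has no loops or parallel arcs. A path is written as the word formed by its nodes, and is *elementary* if no node repeats. A *factor* is a contiguous subword. All cycles are elementary, and rotations of a cycle are identified. The word CC goes twice around the cycle C.

For nodes u, w of C, let C[u,w] be the elementary path along C from u to w. The *stretch from w to u* is the set of arcs of C not in C[u,w]. When u = w this is every arc of C.

An *ear* of C is a path from some w ∈ C to some u ∈ C whose first arc is not on C and whose inner nodes are distinct and off C. It *skips* the stretch from w to u. Together with C[u,w] it forms a cycle, the *cycle of the ear*.

Let ν(C) be the largest number of ears of C which skip pairwise disjoint stretches. The ears themselves may intersect.

**(2.1) LEMMA.** *If a cycle H ≠ C contains the path C[u,w], then part of H is an ear of C which skips only arcs of the stretch from w to u.*

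*Proof:* Follow H from w to its first arc not on C, with tail w′, and on to the next node u′ of C. Since H is elementary and contains C[u,w′], either u′ = u or u′ lies outside C[u,w′]. □

### 2.2 Conventions for the Analysis

We use a random access machine with words of O(λ) bits. Logarithms are base 2, and N ≥ 2. The algorithm need not know c.

A *straight-line grammar* is a list of rules. Each rule defines a word as a single node or as the concatenation of two earlier words.

Replace the arcs leaving each node of out-degree greater than two by a binary out-tree on new nodes. The cycles correspond one to one, and at most N nodes result. **Until Section 10, every out-degree is at most two.**

## 3. Cycle Algorithms: History and Related Work

Tiernan [Tie70] listed cycles by backtracking, and Weinblatt [Wei72] reused parts of cycles already found. Tarjan [Tar73] obtained the bound O(nα(c + 1)), which Johnson [Joh75] reduced to O((n + α)(c + 1)). Read and Tarjan [R&T75] and Szwarcfiter and Lauer [S&L76] reach the same order. Bauernöppel and Sack [B&S25] give a recent account.

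For undirected graphs, Birmelé et al. [Bir13] list the cycles in time linear in the input size plus their total length. Bounds additive in the *number* of solutions, with implicit output, are known for directed spanning trees [G&K26] and Eulerian trails [BPT26]. We know of no such bound for directed cycles.

Several of our tools are borrowed.

- The forest of Section 4 is the one that defines cycle rank [Egg63]. Its construction starts from a separating depth-first path, as in [AAK90].
- Recording minimal reasons for failure is the nogood learning of constraint satisfaction [Dec90]. Here it takes the place of Johnson's blocking of nodes.
- The heavy and light steps of Section 6 follow [S&T83].
- Section 7 combines random levels [Pug90], canonical shared trees for sequences [P&T89], and indexing of grammars by range search [C&N11].

# PART II: DIGRAPHS WITH FEW CYCLES

## 4. Separators

**(4.1) LEMMA.** *Let K be a strongly connected induced subgraph of D with m ≥ 2 nodes. A randomized procedure finds a nonempty set Z such that every strong component of K − Z has at most m/2 nodes. With probability at least 1 − N⁻³, we have |Z| = O(λ²) and the time is Õ(m).*

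*Proof:* Call a strong component *large* if it has more than m/2 nodes.

*The procedure.* Search K depth first, ordering the arcs out of each node by an independent fair coin. The nodes with more than m/2 descendants form a tree path v₁v₂…. Deleting this path leaves no large component, because a strongly connected set lies in the subtree of its first discovered node.

By binary search find the least k such that K − {v₁,…,v_k} has no large component. Put h = v_k and P = v₁…v_{k−1}. Let Γ be the large component of K − P. Then h ∈ Γ.

An *excursion* is an elementary path in K − Γ whose first node has an in-neighbor in Γ and whose last node has an out-neighbor in Γ. Each excursion meets P, by the maximality of Γ. Each closes through Γ into a cycle, so there are at most c excursions.

Let φ be the largest number of node-disjoint excursions. By Menger's theorem some set Z₀ of φ nodes meets them all, and φ + 1 augmenting path searches find it. In K − Z₀ the set Γ is a strong component. Hence Z = Z₀ ∪ {h} separates as required. It remains to bound φ.

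*The use of the coins.* Fix any target node h. A finished node cannot reach an undiscovered node while avoiding the search stack. So the tree path to h proceeds from each of its nodes to the first out-neighbor which can reach h while avoiding the path so far. Call a node of this path *ambiguous* if two out-neighbors can. At an ambiguous node a fresh coin decides.

Let t = ⌈6λ⌉. Fix also a cycle and a node u on it. The probability that the tree path follows this cycle from u, and leaves t ambiguous nodes along it, is at most 2⁻ᵗ. There are at most N³ choices of target, cycle and u. We may therefore assume that this happens for none.

*Windows.* Take φ disjoint excursions, and mark the last node of P that each one visits. From a marked node the excursion continues off P into Γ, and so reaches h. Thus every marked node, except possibly v_{k−1}, is ambiguous for h. It follows that no factor of P with t + 1 marked nodes is a subpath of a cycle.

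Let r = ⌊φ/(t+1)⌋, and assume r ≥ 1, since otherwise we are done. Cut P into consecutive *windows* W₁,…,W_r, each with at least t + 1 marked nodes. Every excursion has two properties.

(a) Its first node on P is in W_r. If that node is v_a, then v_a…v_{k−1} closes into a cycle through h, Γ and the start of the excursion. So v_a…v_{k−1} contains no whole window.

(b) Between successive nodes on P its window index falls by at most one. Indeed, a passage from v_b to v_a with a < b closes v_a…v_b into a cycle.

*Descents.* Let E₁, E₂ be two of the disjoint excursions with marks in W₁, and let G = P ∪ E₁ ∪ E₂. A *descent* is an elementary path in G from the first node of E₁ to the last node of E₁ or E₂. Descents are excursions. Nodes off P have in-degree at most one in G, so every descent visits W₁. By (a) and (b), it first enters the windows in the order W_r,…,W₁.

Let Q be a prefix of a descent ending at its first node in W_j, where j ≥ 4. We claim that Q has two extensions to such prefixes for W_{j−3}.

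Take one extension QR, ending at y ∈ W_{j−3}. The word R contains a node z ∈ W_{j−2}. Choose i with y ∉ E_i. Let E′ be the suffix of E_i that starts at its first node on P after its last visit to W_j ∪ … ∪ W_r. It starts in W_{j−1}. It is disjoint from Q, since a common node off P could be traced back to a common node on P.

Now continue Q along R to z, along P to the start of E′, and along E′. This continuation avoids both Q and y. Removing its loops gives a descent which extends Q and avoids y. This proves the claim.

There are thus at least 2^{⌊(r−1)/3⌋} descents. Hence r = O(λ) and φ = O(λ²). □

We now define a forest of *pieces*. The top pieces are the strong components of D with at least two nodes. Each piece K has a *root* s_K ∈ K. Its children are the strong components of K − s_K with at least two nodes. Every cycle has exactly one piece which contains it and whose root lies on it.

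**(4.2) COROLLARY.** *With probability at least 1 − 1/(2N), a forest of pieces of height O(λ³) is constructed in time Õ(n + α).*

*Proof:* Take roots from the most recent separator for as long as the current piece contains one of its nodes. When it contains none, the piece has at most half as many nodes as when that separator was found, and we find a new one. At most N separators are needed. Pieces at equal depth are disjoint. □

## 5. Exits and Blockers

Fix a piece K with root s. In this section all paths and neighbors are taken in K. A cycle of K is *inner* if it avoids s. A *route* is an elementary path from an out-neighbor of s to s. Routes correspond one to one with the cycles through s.

A path is *live* if it is a prefix of an elementary path ending at s, and *dead* otherwise. Single nodes are live. So are nonempty factors of live paths.

A node e of an inner cycle C is an *exit* of C if some path from e to s meets C only in e. A node of C nearest to s is always an exit.

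**(5.1) LEMMA.** *The path C[u,v] on an inner cycle C is live if and only if some exit of C equals v or lies outside C[u,v].*

*Proof:* Given such an exit, follow C from v to it and then leave. Conversely, given a continuation from v to s, its last node on C is such an exit. □

Let Y be an elementary path avoiding s, and let Yx be a dead path. The *blocker* of Yx is its shortest dead suffix.

**(5.2) LEMMA.** *Let Qx be a blocker. There is an inner cycle C such that Q = C[u,w], x follows w on C, u is an exit, and no exit lies outside Q. If Q is live, then w is an exit as well.*

*Proof:* Write Qx = uQ′. Then Q′ is live, so there is an elementary path Q′R ending at s. Since uQ′R is not elementary, either u = x or u ∈ R. In the first case Qx goes once around a cycle C. In the second, Qx and the part of R up to u form a cycle C. In both cases the rest of R shows that u is an exit. The remaining assertions follow from Lemma 5.1. □

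Thus, when Q is live, the stretch from w to u runs from one exit of C to the next. We call such a stretch a *gap*. Distinct gaps of C are disjoint, and C together with the gap determines Qx.

## 6. Counting Ears

Given a linear order on the nodes, the *anchor* of a cycle is its earliest node in that order. Write the cycles of a given family from anchor back to anchor, and put the words with a common anchor in a trie. Where the trie branches, call a step into a larger subtree (by number of leaves) *heavy* and the other step *light*. A step with no alternative is heavy. Each cycle takes at most log c light steps.

Let ν₀(C) be defined like ν(C), using only ears whose cycle has the same anchor as C.

**(6.1) LEMMA.** *In a subgraph with c′ ≥ 1 cycles, under any order, Σ_C ν₀(C) ≤ 2c′ log c′.*

*Proof:* Consider one of the ears counted for C, with cycle H. If C takes a light step in the skipped stretch, charge the ear to that step of C.

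Otherwise the first arc of the ear is a light step of H, and we charge that step. From H and this step we can recover C: take heavy steps from the same trie node until H is met, and then follow H. So each light step of each cycle is charged at most once in each of the two ways. □

For an inner cycle C of a piece K with root s, define ν_K(C) like ν(C), using only ears in K which pass through s. Let c_K be the number of cycles in K.

**(6.2) LEMMA.** *The sum S of ν_K(C) over the inner cycles of K is O(c_K λ²).*

*Proof:* We first define a set of at most 2c_K + S *witnesses*. Let Y be a nonempty proper prefix of a route. Suppose the last node of Y has an out-neighbor x other than the one that this route takes.

If Yx is live, then Yx is a witness. The routes branch at Y, so there are at most 2c_K witnesses of this kind.

If Yx is dead, its blocker Qx is a witness. Here Q is live. Take C from Lemma 5.2. The route leaves C at w. It does not meet C again before s, since no exit lies outside Q. So the cycle of the route contains an ear of C through s which skips only arcs of the gap belonging to Qx. Different blockers on C have disjoint gaps. Hence there are at most S witnesses of this kind.

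*Assigning witnesses.* For each inner cycle C fix r = ν_K(C) ears through s with disjoint stretches. Number them cyclically modulo r, and let ear i go from w_i to u_i, with second node y_i. Let ρ = ⌈2(1 + ln N)⌉. When r > ρ and 1 ≤ t ≤ ρ, put

Q_{i,t} = C[u_i, w_{i−t}].

The cycle of ear i gives a route which contains C[u_i,w_i]. Let Y be the prefix of this route ending at w_{i−t}. The route continues along C, so Y and y_{i−t} define a witness ω(C,i,t).

The path Q_{i,t} y_{i−t} is live, by way of ear i − t. It is therefore a suffix of ω(C,i,t). Delete the last letter of the witness. Then Q_{i,t} is the longest suffix of the remainder that lies within C, because the route enters C at u_i. So *the witness and C together determine i and t*.

*Good pairs.* Order the nodes uniformly at random. Call (C,i) *good* if r > ρ, the anchor z of C lies in Q_{i,ρ}, and no other cycle of K with anchor z contains Q_{i,ρ}.

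Suppose that good pairs (C,i) and (C′,i′) have the same anchor and that ω(C,i,t) = ω(C′,i′,t′). One of the two paths Q is a suffix of the other, so goodness gives C = C′.

The anchor is the earliest node of some suffix of the witness without its last letter. That word is elementary, so the expected number of such nodes is at most 1 + ln N ≤ ρ/2. Each good pair gives ρ triples (C,i,t). Therefore

ρ · E[number of good pairs] ≤ (ρ/2)(2c_K + S).

*Other pairs.* Cycles with r ≤ ρ contribute at most ρc_K pairs. For r > ρ let J_i be the stretch from w_{i−ρ} to u_i. Each arc lies in at most ρ + 1 of the J_i, and each J_i meets at most 2ρ others.

At most ρ + 1 indices i therefore have z ∉ Q_{i,ρ}. For any other pair that is not good, Lemma 2.1 gives an ear which skips only arcs of J_i and whose cycle has anchor z. There are at most (2ρ + 1)ν₀(C) such indices.

By Lemma 6.1, the pairs that are not good number O(ρc_K λ). Altogether S ≤ c_K + S/2 + O(c_K λ²). □

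**(6.3) THEOREM.** *The sum of ν(C) over all cycles of D is O(cλ⁵).*

*Proof:* Take a forest of pieces of height O(λ³). Order the roots by depth, and put all other nodes last. For an ear of C with cycle H, let K be the smallest piece containing C ∪ H. Then s_K ∈ C ∪ H, and s_K is the earliest node of K.

- If s_K lies on both cycles, the ear is of the kind counted by ν₀(C).
- If it lies on C alone, the ear skips both arcs at the anchor of C. This happens for at most one of a set of disjoint stretches.
- If it lies on H alone, the ear is of the kind counted by ν_K(C).

Thus ν(C) ≤ ν₀(C) + 1 + Σ_K ν_K(C). Apply Lemmas 6.1 and 6.2, noting that Σ_K c_K = O(cλ³). □

# PART III: THE ALGORITHM

## 7. Words in Compressed Form

Give each node an independent *level*, equal to i ≥ 0 with probability 2^{−i−1}. With probability at least 1 − 1/(2N) the following holds.

**(7.1)** All levels are O(λ). For every cycle C and every i, a factor of CC with no letter above level i has O(λ) letters of level i.

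To see this, fix C, a starting node and i. The next t distinct nodes of level at least i all have level exactly i with probability at most 2⁻ᵗ. Now take t = O(λ) and a union bound. We assume (7.1) in all time bounds.

The *tree* of a word has at its root the leftmost letter of highest level. Its subtrees are the trees of the words to the left and right of that letter. We store each distinct tree once, using a dictionary keyed by the root letter and the two subtrees. Each tree also stores its length. Every word we handle is a factor of some CC, possibly with one letter appended, so its tree has height O(λ²).

**(7.2) LEMMA.** *The following take time Õ(1).*

*(i) Concatenating two words, or extracting a factor. The result has O(λ²) subtrees not present in the operands.*

*(ii) Comparing two words lexicographically, from either end.*

*(iii) Finding the next or previous letter of level at least i.*

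*(iv) Inserting into a set of words none of which is a suffix of another, or finding the member of that set which is a suffix of a given word.*

*Proof:* For (i), merge or split along spines, copying the nodes that change. Equal words have identical trees, so (ii) is a binary search on prefixes or suffixes. Part (iii) is a tree search. For (iv), keep the reversed words in a balanced search tree. The only candidate is the predecessor of the reversed query, equality being allowed. □

**(7.3) LEMMA.** *Suppose the words CC for a family of cycles have σ distinct subtrees in all. After preprocessing in time Õ(σ), one can decide in time Õ(1) whether a nonempty word U is a factor of one of them, and find an occurrence.*

*Proof:* Write U = AzB, where z is the root of its tree. In any occurrence of U, this z is the lowest common ancestor of the letters of U. So U occurs if and only if some subtree with root z has a left word ending in A and a right word beginning with B.

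For each z, sort these subtrees by reversed left word, and separately by right word. A query then asks for a point in a rectangle, which a range tree answers [Ben79]. Keep one occurrence with each subtree. □

## 8. The Cycles Through One Node

We process the pieces from the bottom up. On reaching K, with root s, we have all its inner cycles and must find its routes.

From now on, anchors and light steps refer to the inner cycles of K and to an order of the nodes by increasing distance to s. Every anchor is then an exit. Write an inner cycle as C = a₀a₁…a_{ℓ−1}, with anchor a₀ = a_ℓ, and index the words CC by Lemma 7.3.

A *track* is a route or an inner cycle. The *history* of a position on a route is the prefix ending there. The history C_j of position j on C is the word of length ℓ along C which ends at a_j. The *side node* x_j is the out-neighbor in K that the track does not take, if there is one. Note that a_j is an exit if and only if x_j exists and C_j x_j is live.

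### 8.1 Testing and Exploring

We keep a record of the blockers found. For each x, the words Q with Qx a blocker satisfy the condition of Lemma 7.2(iv). A position is *cleared* if it has no side node, or if its history followed by its side node ends in a recorded blocker.

Algorithm T decides whether Yx is live. Here Y is elementary and avoids s, and x is an out-neighbor of its last node.

**(8.1) ALGORITHM T(Y,x): Test**

(1) [Locate] By binary search, find the longest nonempty suffix W of Y such that Wx is a factor of CC for some inner cycle C. If there is none, or if W does not contain the anchor of the C found, return "live". Otherwise W = C[a_q,a_{p−1}] and x = a_p, with 1 ≤ p ≤ q ≤ ℓ.

(2) [Pivot] Let m be the integer in [p,q] divisible by the highest power of two.

(3) [Search right] Scan C upward over the positions [m, ℓ−1]. Let e be the exit position found, or ℓ if there is none. If e < q, return "live".

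(4) [Search left] Scan C downward over [p, m−1]. If an exit is found, return "live".

(5) [Record] Record the blocker C[a_e,a_{p−1}]x and return "dead".

To *scan* a range, move to the next position j which is not cleared. If j is already recorded as an exit of C, or if T(C_j,x_j) returns "live", record it as an exit and stop. Otherwise continue.

Algorithm E finds the routes which extend a given route prefix Y. It is called once for each out-neighbor of s.

**(8.2) ALGORITHM E(Y): Explore**

(1) [Advance] Extend Y for as long as its next step is known. The step is known if the last node has only one out-neighbor, or if one of the two extensions ends in a recorded blocker. Stop on reaching s.

(2) [Report] If Y ends at s, output Y and return.

(3) [Branch] Call T(Y,x) for both out-neighbors x. Then call E(Yx) for each x that gave "live".

The *rank* of a call of T which passes Step (1) is the pair (anchor of C, p). Ranks are ordered lexicographically.

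**(8.3) LEMMA.** *Ranks increase strictly along nested calls of T. Algorithm T terminates, answers correctly, and records only blockers. Algorithm E outputs each route once.*

*Proof:* A call of rank (a₀,p) makes calls T(C_j,x_j) only for p ≤ j < ℓ. If such a call passes Step (1), its anchor lies in a suffix of C_j, and so is not earlier than a₀. If that anchor is a₀, the suffix ends in a₀…a_j, and the new value of p is j + 1. So ranks increase, and T terminates.

For correctness we use induction on the nesting, and may assume that the scans find exits correctly. By Lemma 5.2, the blocker of Yx, if there is one, is a factor of CC for an inner cycle C. So Yx is live if there is no W, and otherwise Yx is live exactly when Wx is.

By Lemma 5.1, Wx is live exactly when C has an exit outside W. This also holds when W covers C, since Wx then repeats a node. Steps (1), (3) and (4) test this condition. If it fails, a_e is the first exit at or after x. The same criterion applied to shorter suffixes shows that Step (5) records the shortest dead one.

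Algorithm E takes every live extension and no other. □

### 8.2 Skipping

It remains to pass over cleared positions quickly, both in a scan and in Step (1) of E. For this purpose s is regarded as having infinite level.

An *i-block* is a subpath B = b₀…b_r of a track, with r ≥ 1, whose ends have level at least i and whose inner nodes have lower levels. Its positions are b₀,…,b_{r−1}. A 0-block is an arc. By (7.1), an i-block with i > 0 consists of O(λ) blocks of level i − 1.

Suppose all positions of B are cleared. The *context* of B is the shortest nonempty suffix U of the history of b₀ with this property: for each j < r, the blocker at b_j, if any, is a suffix of Ub₁…b_j followed by the side node. We call (i,U,B) a *certificate*.

A certificate clears B on every track where B occurs with a history ending in U, and U is the context there too. If a route prefix ends in the context U of a certificate obtained from a route, then every route with this prefix continues along B.

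We store the certificates from scans under the key (i,B), and those from E under the key i. By the preceding remarks, no context under a key is a suffix of another. So Lemma 7.2(iv) finds the applicable certificate, if there is one.

To *pass* an i-block, first look for a certificate. If none is found and i = 0, consult the recorded blockers. If none is found and i > 0, pass the (i−1)-blocks in turn. On meeting a position which is not cleared, abandon the operation and report that position. If the whole block is passed, compute its context from those of its parts and store the new certificate.

In a scan the block is known in advance, and its parts can be taken in either direction. The range is divided into O(λ²) maximal blocks, which are passed in order.

In E the block is generated as it is passed. We append (i−1)-blocks until a node of level at least i is reached, and keep the progress made if the operation is abandoned. Step (1) repeatedly passes a block whose level is that of the current last node. These levels never decrease, so by (7.1) there are O(λ²) repetitions.

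A *skip* is one execution of Step (1) of E, or one move to the next uncleared position in a scan. Skips make no calls of T.

**(8.4) LEMMA.** *A skip which stores g new certificates takes time Õ(1 + g).*

*Proof:* Each attempt to pass a block ends in a successful look-up, stores a new certificate, or is abandoned. The abandoned attempts form one chain of length O(λ). Each attempt makes O(λ) direct subcalls and does Õ(1) other work. □

## 9. Running Time

Let M_K be the number of nodes of K plus the sum of 1 + ν(C) over the cycles C of K.

**(9.1) LEMMA.** *The number of distinct blockers recorded in K is Õ(M_K).*

*Proof:* Let Qx be recorded, with last arc (w,x), and take C from Lemma 5.2. The call which recorded Qx came from a track H which contains Q and does not continue to x. For a call from E, this is any route through the other, live, extension.

Suppose Q is live. By Lemma 2.1, C has an ear within the gap belonging to Qx. So at most ν(C) blockers of this kind are assigned to C.

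Suppose Q is dead. Then H is an inner cycle. By Lemma 5.1, Q contains the anchors of both H and C. Each of these is the earliest node of Q, so they coincide. The two cycles agree from the anchor to w and then part, so one of them takes a light step at w.

That cycle and step determine Qx, once we know which role the cycle plays: Qx is the blocker of its history at w followed by x. Hence there are at most 2c_K log c blockers of this kind. □

**(9.2) LEMMA.** *At most O(λν(C)) exits are recorded for an inner cycle C.*

*Proof:* Consider a call of T which passes Step (1) with the cycle C. Its word W lies on another cycle, namely the cycle being scanned or a cycle through s. By Lemma 2.1, C has an ear which skips only arcs whose heads are among a_p,…,a_q.

So at most ν(C) of the intervals [p,q] that arise for C are pairwise disjoint. Hence some set of at most ν(C) integers meets all these intervals.

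Let π ∈ [p,q], and let 2^d be the highest power of two dividing the pivot m. Then m is the only multiple of 2^d in [p,q], so |m − π| < 2^d. Each π therefore accounts for O(λ) pivots. Every recorded exit is the first at or after a pivot, or the last before one. □

**(9.3) LEMMA.** *The number of certificates stored in K is Õ(M_K).*

*Proof:* First consider certificates whose block contains a light step of the inner cycle on which they were obtained. The cycle, the step and the level determine the certificate. There are O(c_K λ²) of these.

For any other certificate (i,U,B), put F = Ub₁…b_r. If U is a single letter, call that letter the *seed*. Otherwise, by the minimality of U, some position of B has a blocker Qx with Q a prefix of F. Call one such blocker the seed. We show that i and the seed determine the certificate. Lemma 9.1 then gives the bound.

The seed gives a prefix of F which ends at a position of B. In it, b₀ is the last letter of level at least i. The word F ends at the next letter of level at least i.

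Suppose we know the prefix F′ of F ending at b_j, where j < r. If b_j has only one out-neighbor, then b_{j+1} is determined. Otherwise the extension of F′ by the side node is dead, and there are two cases.

- If F′b_{j+1} is live, then b_{j+1} is determined as the only live extension.
- If both extensions are dead, the track is an inner cycle. By Lemma 5.1, or because F′ covers the cycle, F′ contains its anchor. That anchor is the earliest node of F′. The suffix of F′ from its last occurrence identifies a node of the trie, and b_{j+1} is the heavy step from there.

Which case applies depends only on F′. So F is determined letter by letter. □

**(9.4) LEMMA.** *Apart from building the index, the routes of K are found in time Õ(M_K).*

*Proof:* Each call of E outputs a route, or reaches a point where the routes branch, or causes a new blocker to be recorded. So E is called Õ(M_K) times, and makes at most twice as many calls of T.

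A call of T made by a scan ends by recording a blocker or an exit which was unrecorded when the call began. Two such calls with the same result would have to be nested.

Two calls recording the same exit have the same arguments, and so the same rank. Two calls recording the same blocker Qx also have the same rank: the anchor is the earliest node of Q, and p is the number of letters of Q from there on. By Lemma 8.3, neither kind of pair can be nested. Lemmas 9.1 and 9.2 therefore bound the number of calls of T by Õ(M_K).

Each call does Õ(1) work of its own. The number of skips is at most a constant times the number of calls of T and E. Lemmas 8.4 and 9.3 complete the proof. □

## 10. Results Summarized

We now drop the restriction on out-degrees.

**(10.1) THEOREM.** *There is a randomized algorithm which, given a digraph with n nodes, α arcs and c cycles, outputs a straight-line grammar with exactly one designated word for each cycle. The output is always correct. With probability at least 1 − 1/N, where N = n + α + c, the time, the space and the size of the grammar are N(log N)^{O(1)}.*

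*Proof:* Reduce the out-degrees, build the forest of pieces, and run Algorithm E in each piece from the bottom up. By Lemma 8.3 each cycle is output once, whatever the random choices. The events of Corollary 4.2 and (7.1) both hold with probability at least 1 − 1/N. Assume that they do.

Each node and each cycle lies in O(λ³) pieces. By Theorem 6.3, Σ_K M_K = Õ(N). Lemma 9.4 thus bounds all the work except the building of indexes.

The routes are formed from single letters by Õ(N) concatenations and extractions, a count which does not depend on the sizes of the indexes. By Lemma 7.2(i), their trees have Õ(N) distinct subtrees in all.

In a piece K, one pass over the distinct subtrees of its inner cycles locates their anchors. Rotating and doubling these words adds Õ(c_K) subtrees, which are used only in K. Pieces at equal depth have disjoint node sets, and hence share no nonempty subtree. So all indexes at one depth are built in time Õ(N), and there are O(λ³) depths.

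Each distinct subtree of a route gives at most three grammar rules. A last pass erases the nodes added in Section 2.2, together with the rules which become empty or trivial. □

One pass over the grammar gives the length of every word. Given arc weights, a pass which keeps the first node, last node and weight of each word gives the weight of every cycle. A word can be expanded in time proportional to its length. We obtain the following.

**(10.2) COROLLARY.** *With the guarantees of Theorem 10.1, one can count the cycles of each length and decide whether there is a Hamiltonian cycle. With real additions and comparisons at unit cost, one can also find a lightest cycle, or a lightest Hamiltonian cycle, under arbitrary real weights.* □

**(10.3) COROLLARY.** *Whether c ≤ k can be decided in time (n + α + k)·log^{O(1)}(n + α + k). The answer "yes" is always correct. If c ≤ k, it is given with probability at least 1 − 1/(n + α).*

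*Proof:* Stop the algorithm when it exceeds its time bound for N = n + α + k. Answer "yes" if it has finished with at most k cycles. □

Applied to each strong component, this test recognizes Johnson's restricted cyclic networks.

## 11. Elementary Paths

When negative cycles are present, one may still ask for a shortest elementary path between two given nodes. Here an analogue of Corollary 10.2 meets an obstacle.

**(11.1) THEOREM.** *From an undirected graph with m ≥ 1 edges and no isolated nodes one can construct, in time O(m), a digraph with n + α + c = O(m) and two distinguished nodes. There is a Hamiltonian path from the first of these nodes to the second if and only if the graph has a triangle.*

*Proof:* Let the graph have nodes 1,…,k. Form three lines

A = a₁a₁′…a_k a_k′,  B = b₁b₁′…b_k b_k′,  F = f₁f₁′…f_k f_k′.

In A and F, consecutive nodes are joined in both directions. In B they are joined from left to right only. Add the arcs (b_k′,a_k′) and (f_k′,b₁). For every ordered pair (i,j) of adjacent nodes, add the *edge arcs* (a_i,b_j′), (a_i′,f_j′) and (b_i,f_j). The distinguished nodes are a₁ and f₁.

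Only one arc enters A and only one leaves F, so a cycle visits each of them at most once. A cycle which visits both must run through all of B, from b₁ to b_k′. It follows that every cycle is either a 2-cycle within a line, or uses exactly one edge arc and is determined by it. Hence c = O(m).

A Hamiltonian path from a₁ to f₁ must use (b_k′,a_k′) and (f_k′,b₁). So it visits A twice, once from each end, and visits F twice.

Suppose its first visit to A led to F. The path would then have to traverse all of B. Its second visit to A would end at an unprimed node, from which it could not continue.

So the first visit ends with an arc (a_i,b_j′). The path must then go on to b_k′, which would otherwise become unreachable. It returns along A to a_i′, and crosses to some f_l′. It continues to f_k′, and along B from b₁ to b_j. Finally it crosses to f_l and runs down to f₁. Thus i, j, l is a triangle. Conversely, every triangle gives such a path. □

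Give every arc weight −1. An Õ(N) algorithm for shortest elementary paths would then detect triangles in time m·log^{O(1)} m. No such algorithm for triangles is known to us; the standard bound, by fast matrix multiplication, is O(m^{1.41}) [AYZ97].

# PART IV

## 12. References

[AAK90] Aggarwal, A., Anderson, R. J., and Kao, M.-Y., "Parallel Depth-First Search in General Directed Graphs," SIAM J. Comput. 19 (1990).

[AYZ97] Alon, N., Yuster, R., and Zwick, U., "Finding and Counting Given Length Cycles," Algorithmica 17 (1997).

[BPT26] Bals, B., Pissis, S. P., and Tinca, M., "Optimal Enumeration of Eulerian Trails in Directed Graphs," arXiv:2603.12894 (2026).

[B&S25] Bauernöppel, F., and Sack, J.-R., "Finding All Bounded-Length Simple Cycles in a Directed Graph — Revisited," arXiv:2512.08392 (2025).

[Ben79] Bentley, J. L., "Decomposable Searching Problems," Inform. Process. Lett. 8 (1979).

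[Bir13] Birmelé, E., Ferreira, R., Grossi, R., Marino, A., Pisanti, N., Rizzi, R., and Sacomoto, G., "Optimal Listing of Cycles and st-Paths in Undirected Graphs," Proc. SODA (2013).

[C&N11] Claude, F., and Navarro, G., "Self-Indexed Grammar-Based Compression," Fund. Inform. 111 (2011).

[Dec90] Dechter, R., "Enhancement Schemes for Constraint Processing: Backjumping, Learning, and Cutset Decomposition," Artificial Intelligence 41 (1990).

[Egg63] Eggan, L. C., "Transition Graphs and the Star-Height of Regular Events," Michigan Math. J. 10 (1963).

[G&K26] Gawrychowski, P., and Knapik, M., "Enumerating All Directed Spanning Trees in Optimal Time," arXiv:2603.11763 (2026).

[Joh73] Johnson, D. B., *Algorithms for Shortest Paths*, Ph.D. Thesis, Cornell Univ., TR 73-169 (1973).

[Joh75] Johnson, D. B., "Finding All the Elementary Circuits of a Directed Graph," SIAM J. Comput. 4, 77–84 (1975).

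[Pug90] Pugh, W., "Skip Lists: A Probabilistic Alternative to Balanced Trees," Comm. ACM 33 (1990).

[P&T89] Pugh, W., and Teitelbaum, T., "Incremental Computation via Function Caching," Proc. POPL (1989).

[R&T75] Read, R. C., and Tarjan, R. E., "Bounds on Backtrack Algorithms for Listing Cycles, Paths, and Spanning Trees," Networks 5 (1975).

[S&T83] Sleator, D. D., and Tarjan, R. E., "A Data Structure for Dynamic Trees," J. Comput. System Sci. 26 (1983).

[S&L76] Szwarcfiter, J. L., and Lauer, P. E., "A Search Strategy for the Elementary Cycles of a Directed Graph," BIT 16 (1976).

[Tar73] Tarjan, R. E., "Enumeration of the Elementary Circuits of a Directed Graph," SIAM J. Comput. 2 (1973).

[Tie70] Tiernan, J. C., "An Efficient Search Algorithm to Find the Elementary Circuits of a Graph," Comm. ACM 13 (1970).

[Wei72] Weinblatt, H., "A New Search Algorithm for Finding the Simple Cycles of a Finite Directed Graph," J. ACM 19 (1972).
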